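\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Kc}{K_{\mathrm{cont}}}
\newcommand{\Sspec}{S_{\mathrm{spec}}}
\newcommand{\AD}[1]{\preceq_{\mathcal{AD}_{#1}}}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\edge}{edge}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}

\title{Order-Optimal Two-Level Lattice Neural Network Architectures\\ for Control of Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how many affine functions a Two-Level Lattice (TLL) Neural Network (NN) needs in order to control a nonlinear system whenever some unknown Lipschitz controller does so robustly. The bound of Ferlez, Sun and Shoukry grows at least like $R^n$, where $n$ is the state dimension and $R$ is the extent of the state set, measured in a unit determined by the robustness of the specification. We show that $(4n+1)R+1$ affine functions per output suffice when the control set is a box. Other convex control sets with interior cost a factor that depends only on their shape. The resulting NN obeys the same Lipschitz bound as the unknown controller. We then prove a converse for the closed-loop problem: for small robustness margins, there are a system and a specification for which every continuous piecewise affine controller needs $(n-1)R/174$ affine functions. For $n\ge2$ and box constraints, the smallest sufficient size is therefore $\Theta(nR)$, with absolute constants, for short and long sampling periods alike. We also determine the order of the number of selector sets, which is the other size parameter of a TLL NN.
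\end{abstract}

\section{Introduction}

A Neural Network (NN) can be trained to meet a closed-loop specification only if its architecture admits some choice of weights that meets it. Ferlez, Sun and Shoukry \cite{FSS} showed how to guarantee this before training. They assume that an unknown controller with a known Lipschitz bound meets the specification with a robustness margin $\delta$. From these data they compute a grid size $\eta_0$, and they prove that a Two-Level Lattice (TLL) architecture \cite{AReN} of Rectified Linear Units (ReLUs) is sufficient if it has
\begin{equation}\label{eq:old}
N\ \ge\ m\Big(n!\sum_{k=1}^n\frac{2^{2k-1}}{(n-k)!}\Big)\Big(\frac{\ext(X)}{\eta_0}\Big)^{n}
\end{equation}
affine functions. Here $n$ and $m$ are the state and control dimensions, and $\ext(X)$ is the extent of the state set.

Later bounds keep the exponent $n$. Ferlez and Shoukry \cite{FS} obtain a smaller architecture, with Lipschitz constant at most three times the given bound, but they still count the linear regions of an interpolant on a grid. The max-min-affine approximations of Bal\'azs \cite[Sec.~5.1]{Balazs} use a separate group of affine functions for each point of a net. Optimal approximation rates are known for general deep ReLU NNs \cite{Yar18,SYZ}, and such rates have been applied to model predictive control \cite{LiYou}. They concern weights, width and depth, and do not determine the number of affine functions a controller needs.

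In this paper, we lower the exponent from $n$ to $1$ and show that it cannot be lowered further. Under the hypotheses of \cite{FSS}, and with box-constrained controls, condition \eqref{eq:old} can be replaced by
\[
N\ \ge\ 1+n\,\frac{\ext(X)}{\eta_0}
\]
affine functions for each of the $m$ outputs. With the sampling period $\tau\asymp\sqrt\delta$ suggested in \cite{FSS}, the size falls from order $\delta^{-n/2}$ to order $\delta^{-1/2}$. Our general bound holds for every sampling period. For $n\ge2$ and small margins, it is optimal up to an absolute constant in its joint dependence on the dimension, the extent, the margin, the sampling period and all three Lipschitz constants.

The upper bound rests on the observation that a TLL NN pays only once for an affine function that is active on many regions. We approximate the unknown controller by a maximum of truncated pyramids, one for each grid cell, and we round their heights so that their faces lie in a small common family of hyperplanes. The dependence on the unknown controller is then carried almost entirely by the selector sets of the network. The number of selector sets remains exponential in $n$, and we prove that this is unavoidable.

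For the lower bound, it is not enough to exhibit a function that is hard to approximate, because a controller can meet the specification without being uniformly close to the unknown one. We therefore construct a system in which the specification dictates the \emph{sign} of the control at every point of a fine grid. The system amplifies control errors at the full rate allowed by Gr\"onwall's inequality, which is why the bound stays sharp for long sampling periods.

Several ingredients have precedents. Envelopes of cones go back to McShane \cite{McShane}, and rounding the values of a Lipschitz function to a grid goes back to Kolmogorov and Tikhomirov \cite{KT}. Max-min fuzzy controllers share univariate functions among many rules \cite{MA}. Zanotti \cite{Zanotti} showed that $N$ affine functions can produce nearly $N^{n+1}$ pieces. The use of sign patterns on a grid for lower bounds follows \cite{Yar17}, and our parity argument is a relative of the midpoint lemma of \cite{LVZ}. To our knowledge, the linear upper bound and the closed-loop lower bounds are new.

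\section{Preliminaries}

\subsection{Notation}
All distances and Lipschitz constants refer to the max-norm $\|\cdot\|$, and $B(x;r)$ is the closed ball in that norm. We write $x_i$ for the $i$-th coordinate of $x$ and $e_i$ for the $i$-th unit vector. A \emph{box} is a product of compact intervals. The \emph{extent} $\ext(X)$ of a compact set $X$ is the least side length of an axis-parallel cube containing it.

\subsection{Dynamical Model}
We use the model of \cite{FSS}, in which the state obeys $\dot x=f(x,u)$.

\begin{definition}[Control System]
A \textbf{control system} $\Sigma=(X,U,f)$ consists of a non-empty compact set $X\subset\RR^n$, a compact convex set $U\subset\RR^m$ with non-empty interior, and a map $f:\RR^n\times U\to\RR^n$ with
\[
\|f(x,u)-f(x',u')\|\le K_x\|x-x'\|+K_u\|u-u'\|.
\]
We let $\mathcal K$ be a bound for $\|f\|$ on $X\times U$. A \textbf{controller} is a globally Lipschitz map $\Upsilon:\RR^n\to U$. The solution of $\dot\zeta=f(\zeta,\Upsilon(\zeta))$ with $\zeta(0)=x$ is written $\zeta_{x\Upsilon}$.
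\end{definition}

Every controller is taken to be admissible, which \cite{FSS} calls feedback controllability. Convexity of $U$ is not stated in \cite{FSS}, but the interpolant there needs it in order to take values in $U$. Remark~\ref{rem:U} discusses other control sets.

\begin{definition}[$\delta,\tau$ Positive Invariance]
Let $\edge_\delta(X)$ be the set of points of $X$ at distance at most $\delta$ from the boundary of $X$. A controller $\Psi$ is \textbf{$\delta,\tau$ positively invariant} if both $X$ and $X\setminus\edge_\delta(X)$ are positively invariant in closed loop, and $\zeta_{x\Psi}(\tau)\in X\setminus\edge_\delta(X)$ for all $x\in X$.
\end{definition}

\begin{definition}[Sampled Embedding]
Suppose that $\zeta_{x\Upsilon}(\tau)\in X$ for all $x\in X$. Then $S_\tau(\Sigma_\Upsilon)$ is the transition system with state set $X$ and transitions $x\to\zeta_{x\Upsilon}(\tau)$.
\end{definition}

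We omit input labels, since the simulation relations of \cite{FSS} do not require them to match.

\subsection{Abstract Disturbance Simulation}
Let $S$ and $T$ be transition systems with states in $\RR^n$. The \emph{$\delta$-perturbation} $\mathfrak S^\delta$ of $S$ has the same states as $S$. It has a transition $x\to x'$ whenever $S$ has a transition $x\to x''$ with $\|x'-x''\|\le\delta$. We write $\mathfrak S^\delta_\tau(\Sigma_\Psi)$ for the $\delta$-perturbation of $S_\tau(\Sigma_\Psi)$.

\begin{definition}[Abstract Disturbance Simulation]
We write $S\AD0T$ if $T$ simulates $S$ through a relation that covers all states of $S$ and relates only states at distance zero. Equivalently, every state and every transition of $S$ belongs to $T$. We write $S\AD\delta T$ if $\mathfrak S^\delta\AD0T$.
\end{definition}

\begin{remark}
This is the characterization in \cite[Remark~1]{FSS}, which is the one used in the proofs there. Definition~8 of \cite{FSS} also allows related states to be $\delta$ apart. We will show that every transition of the NN closed loop is a transition of $\mathfrak S^\delta_\tau(\Sigma_\Psi)$, so a relation of that weaker kind also carries over, unchanged, to the NN closed loop.
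\end{remark}

\subsection{ReLU Neural Network Architectures}
A ReLU NN computes a Continuous Piecewise Affine (CPWA) function. The \emph{local linear functions} of a scalar CPWA function are the affine functions that agree with it on some non-empty open set.

\begin{definition}[TLL NN \cite{AReN,FKS}]
A scalar \textbf{TLL NN of size $(N,M)$} is the ReLU implementation of
\begin{equation}\label{eq:tll}
g(x)=\max_{1\le j\le M}\ \min_{i\in s_j}\ \ell_i(x),
\end{equation}
where $\ell_1,\dots,\ell_N:\RR^n\to\RR$ are affine and the \textbf{selector sets} $s_j\subseteq\{1,\dots,N\}$ are non-empty. A TLL NN with $m$ outputs consists of $m$ scalar TLL NNs of equal size in parallel.
\end{definition}

Affine functions and selector sets may be repeated, so increasing $N$ or $M$ loses no functions.

\begin{theorem}[Lattice Representation \cite{TM,AReN}]\label{thm:lattice}
Every CPWA function $\RR^n\to\RR$ with at most $N$ local linear functions has the form \eqref{eq:tll}, with $M$ bounded in terms of $n$ and $N$ alone.
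\end{theorem}

The ``TLL architecture of size $N$'' in \cite{FSS} is the one supplied by Theorem~\ref{thm:lattice}. It realizes every function \eqref{eq:tll}, whatever the value of $M$, because such a function has at most $N$ local linear functions. Our bounds on $N$ therefore apply to it directly.

\section{Problem Formulation}

The designer knows the dimensions $n,m$, the set $U$, a constant $K_x\ge0$, and positive constants $D$, $K_u$, $\mathcal K$, $\Kc$, $\delta$ and $\tau$. We call these the \emph{data}.

An \emph{instance} is a pair $(\Sigma,\Sspec)$ with two properties. First, $\Sigma$ is a control system consistent with the data and with $\ext(X)\le D$. Second, $\Sspec$ is a transition system, and there is a $\delta,\tau$ positively invariant, $\Kc$-Lipschitz controller $\Psi$ such that
\begin{equation}\label{eq:hyp}
S_\tau(\Sigma_\Psi)\AD\delta\Sspec .
\end{equation}
A controller $\Upsilon$ \emph{meets the specification} if $S_\tau(\Sigma_\Upsilon)$ is defined and
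\[
S_\tau(\Sigma_\Upsilon)\AD0\Sspec .
\]

\begin{problem}\label{prob}
Call an architecture \textbf{assured} if, for every instance, some choice of its weights gives a controller that meets the specification. Given the data, find the smallest $N$ and $M$ for which the TLL architecture of size $(N,M)$ is assured.
\end{problem}

This strengthens \cite[Problem~1]{FSS} in two ways. It asks for the smallest assured architecture, and it allows an arbitrary sampling period.

\section{Order-Optimal ReLU Architectures for Nonlinear Systems}

Our bounds depend on the data through the following quantities.

\begin{definition}[Resolution and Shape Factor]
Put $\kappa=K_u\Kc$, $\Lambda=K_x+\kappa$ and $\phi(t)=(e^{\Lambda t}-1)/\Lambda$. The \textbf{grid size} and the \textbf{resolution} are
\[
\eta=\frac{\delta}{\kappa\,\phi(\tau)},\qquad
R=\frac D\eta=\frac{D\,K_u\Kc}{\delta}\cdot\frac{e^{\Lambda\tau}-1}{\Lambda}.
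\]
If $U$ is a box, the \textbf{shape factor} is $\gamma=1$. Otherwise, fix concentric balls $B(u_0;r)\subseteq U\subseteq B(u_0;\bar r)$ with $r>0$, and put $\gamma=1+\bar r/r$.
\end{definition}

The next two theorems are our main results.

\begin{theorem}[Sufficient Size]\label{thm:upper}
For any data, let $q=\lceil\gamma R\rceil$. The TLL architecture of size $(N,M)$ is assured whenever
\begin{equation}\label{eq:new}
N\ \ge\ (4n+1)(q-1)+1\qquad\text{and}\qquad M\ \ge\ q^n .
\end{equation}
Moreover, the weights can be chosen so that the NN is $\Kc$-Lipschitz on $\RR^n$ and each selector set has at most $2n+1$ elements.
\end{theorem}

\begin{theorem}[Necessary Size]\label{thm:lower}
Fix all the data other than $\delta$ and $\tau$, with $K_x>0$. There is a $c_0>0$ such that, whenever $\max\{\delta,\delta/\tau\}\le c_0$, some instance has the following property. Every TLL NN of size $(N,M)$ that meets its specification satisfies
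\begin{equation}\label{eq:lower}
N\ \ge\ \frac{(n-1)R}{174}\qquad\text{and}\qquad
M\ \ge\ M_0:=\frac13\Big(\frac R{64}\Big)^{n}\min\Big\{1,\frac{8}{\kappa\phi(\tau)}\Big\}.
\end{equation}
If $n=1$, then also $N\ge M_0-1$.
\end{theorem}

In particular, let $n\ge2$ and let $U$ be a box. In the range of Theorem~\ref{thm:lower}, where the proof ensures $R\ge64$, the smallest $N$ in Problem~\ref{prob} satisfies
\[
\frac{nR}{348}\ \le\ N_{\min}\ \le\ 5nR .
\]
By Theorem~\ref{thm:lattice}, the lower bound on $N$ also bounds the number of local linear functions of \emph{any} CPWA controller that meets the specification, whatever its architecture or Lipschitz constant.

The following proposition relates our parameters to those of \cite{FSS}. Its hypotheses are the conditions of \cite[Theorem~2]{FSS}, and its proof is in Appendix~\ref{app:compare}.

\begin{proposition}\label{prop:compare}
Let $\mu>0$ and $\tau_0=\mu/(6\Kc\mathcal K)$. Suppose that $K_u\mu\tau_0e^{K_x\tau_0}<\delta$, $\tau\le\tau_0$ and $0<\eta_0\le\mu/(6\Kc)$, and that an instance exists. Then $\eta>5\eta_0$ and $\kappa\phi(\tau)<1/5$. Consequently, every $N\ge1+\gamma nD/\eta_0$ satisfies the first condition in \eqref{eq:new}.
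\end{proposition}

\begin{remark}
When $\kappa\phi(\tau)\le8$, and so for all sampling periods covered by \cite{FSS}, the two theorems place the smallest $M$ between $\frac13(R/64)^n$ and $\lceil\gamma R\rceil^n$. For fixed $n$ and $U$, a single architecture thus attains the optimal order in both $N$ and $M$. For longer periods, our bounds on $M$ differ by the further factor $\kappa\phi(\tau)/8$, which does not depend on $\delta$. We have not optimized the numerical constants.
\end{remark}

\begin{remark}\label{rem:U}
A convex $U$ with empty interior can be parametrized by a subset of its coordinates. Theorem~\ref{thm:upper} then applies with a fixed affine output map appended, and with $K_u$ multiplied by the Lipschitz constant of that map. Alternatively, if the Lipschitz inequality for $f$ holds for all $u\in\RR^m$, as written in \cite{FSS}, and controls in the bounding box of $U$ are acceptable, then any compact $U$ can be replaced by that box, and $\gamma=1$.
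\end{remark}

\noindent\textbf{Proof Sketch:} Theorem~\ref{thm:upper} follows from two steps, which are combined in Appendix~\ref{app:upper}.
\begin{itemize}
\item[] \emph{Step 1)} A $\Kc$-Lipschitz controller that is within $\Kc\eta$ of $\Psi$ on $X$ meets the specification. This is Lemma~\ref{lem:spec} in Section~\ref{sec:step1}.
\item[] \emph{Step 2)} Such a controller can be assembled from a number of affine functions that is linear in $q$. This is Lemma~\ref{lem:vector} in Section~\ref{sec:step2}.
\end{itemize}
For Theorem~\ref{thm:lower}, we show that a specification can force any pattern of signs on a grid (Lemma~\ref{lem:signs}), and that one such pattern requires a large TLL NN (Lemma~\ref{lem:count}). These are combined in Appendix~\ref{app:lower}.

\section{Proof of Theorem \ref{thm:upper}, Step 1: Nearby Lipschitz Controllers Meet the Specification}\label{sec:step1}

This step is a Gr\"onwall argument like those of \cite{FSS,FS}. As in \cite{FS}, we use the Lipschitz constant of the approximating controller, so closeness to $\Psi$ is needed only on $X$.

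\begin{lemma}\label{lem:spec}
Let $(\Sigma,\Sspec)$ be an instance, with $\Psi$ as in \eqref{eq:hyp}. Let $\Upsilon$ be a $\Kc$-Lipschitz controller with $\|\Upsilon(x)-\Psi(x)\|\le\Kc\eta$ for all $x\in X$. Then $\Upsilon$ meets the specification.
\end{lemma}

\begin{proof}
Fix $x\in X$ and put $\Delta(t)=\|\zeta_{x\Upsilon}(t)-\zeta_{x\Psi}(t)\|$. Since $\zeta_{x\Psi}(t)\in X$, inserting $\Upsilon(\zeta_{x\Psi}(t))$ gives
\[
\|\Upsilon(\zeta_{x\Upsilon}(t))-\Psi(\zeta_{x\Psi}(t))\|\le\Kc\Delta(t)+\Kc\eta .
\]
Hence $\Delta(t)\le F(t):=\int_0^t(\Lambda\Delta(s)+\kappa\eta)\,ds$. We have $F(0)=0$ and $\dot F\le\Lambda F+\kappa\eta$, so
\[
\Delta(\tau)\le\kappa\eta\,\phi(\tau)=\delta .
\]
By $\delta,\tau$ positive invariance, the ball $B(\zeta_{x\Psi}(\tau);\delta)$ has its center in $X$ and misses the boundary of $X$. It is therefore contained in $X$. Thus $\zeta_{x\Upsilon}(\tau)\in X$, and $x\to\zeta_{x\Upsilon}(\tau)$ is a transition of $\mathfrak S_\tau^\delta(\Sigma_\Psi)$. It follows that
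\[
S_\tau(\Sigma_\Upsilon)\AD0\mathfrak S_\tau^\delta(\Sigma_\Psi)\AD0\Sspec.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:upper}, Step 2: Lattice Approximation with Shared Affine Functions}\label{sec:step2}

Let $Q$ be an axis-parallel cube of side $D$, and let $\Pi:\RR^n\to Q$ clip each coordinate to its range in $Q$. We cut $Q$ into $q^n$ cells and place a truncated pyramid over each one. The heights are rounded to multiples of the slope times the cell width. Moving a pyramid by one cell along an axis then has the same effect on each face as changing its height by one step, or no effect at all. As a result, only $O(q)$ distinct faces occur in each direction.

\begin{lemma}\label{lem:scalar}
Let $q\ge1$ be an integer, let $L>0$, and let $\psi:Q\to\RR$ be $L$-Lipschitz. There is a scalar TLL NN $g$ of size $((4n+1)(q-1)+1,\ q^n)$, with at most $2n+1$ elements in each selector set, such that:
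\begin{itemize}
\item[(a)] $g$ is $L$-Lipschitz on $\RR^n$;
\item[(b)] $\min_Q\psi\le g(y)\le\max_Q\psi$ for all $y\in\RR^n$; and
\item[(c)] $|g(y)-\psi(\Pi y)|\le LD/q$ for all $y\in\RR^n$.
\end{itemize}
\end{lemma}

\begin{proof}
After translating and rescaling the argument, and rescaling the values, we may assume $Q=[0,q]^n$ and $L=1$. The bound in (c) is then $1$.

For $c\in\{0,\dots,q-1\}^n$, let $C_c=c+[0,1]^n$ and
\[
b_c=\big\lfloor\min_{C_c}\psi\big\rfloor+1 .
\]
Since $C_c$ has diameter $1$,
\begin{equation}\label{eq:cell}
b_c-1\le\psi(x)\le b_c+1\qquad\text{for all }x\in C_c .
\end{equation}
Put $\bar\psi=\max_Q\psi$. Let $g_c$ be the minimum of the following affine functions of $y$, of which there are at most $2n+1$:
\begin{align}
&\min\{b_c,\bar\psi\}&&\text{(a constant)},\label{eq:top}\\
&b_c+(y_i-c_i)&&\text{for each $i$ with }c_i\ge1,\label{eq:up}\\
&b_c+(c_i+1-y_i)&&\text{for each $i$ with }c_i\le q-2.\label{eq:down}
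\end{align}
Define $g=\max_cg_c$. Each of these affine functions is $1$-Lipschitz, so (a) holds.

\emph{Number of affine functions.} Any two cells are translates of each other by a vector of norm at most $q-1$. The minima of $\psi$ over them thus differ by at most the integer $q-1$, and so do the floors of these minima. Hence all $b_c$ lie in $\{b,\dots,b+q-1\}$, where $b=\min_cb_c$.

There are therefore at most $q$ constants \eqref{eq:top}. For fixed $i$, a function \eqref{eq:up} is determined by the integer $b_c-c_i$, which lies in $[b-q+1,\,b+q-2]$. A function \eqref{eq:down} is determined by the integer $b_c+c_i+1$, which lies in $[b+1,\,b+2q-2]$. Each range contains $2(q-1)$ integers. The total is at most
\[
q+4n(q-1)=(4n+1)(q-1)+1 .
\]

\emph{Lower estimate.} Fix $y\in\RR^n$ and put $x=\Pi y$. By the definition of $\Pi$,
\begin{equation}\label{eq:clip}
x_i>0\ \Rightarrow\ y_i\ge x_i,\qquad x_i<q\ \Rightarrow\ y_i\le x_i .
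\end{equation}
Choose $c$ with $x\in C_c$. By \eqref{eq:clip}, $y_i\ge c_i$ if $c_i\ge1$, and $y_i\le c_i+1$ if $c_i\le q-2$. The functions \eqref{eq:up} and \eqref{eq:down} for this $c$ are therefore at least $b_c$ at $y$. Using \eqref{eq:cell} and $b_c>\min_Q\psi$, we obtain
\[
g(y)\ge g_c(y)=\min\{b_c,\bar\psi\}\ge\max\{\psi(x)-1,\ \min_Q\psi\}.
\]
Also $g\le\bar\psi$, because of \eqref{eq:top}. This proves (b) and one half of (c).

\emph{Upper estimate.} Now let $c$ be arbitrary, and let $d$ be the distance from $x$ to $C_c$. By \eqref{eq:cell}, $\psi(x)\ge b_c-1-d$. It suffices to show that $g_c(y)\le b_c-d$.

If $d=0$, this follows from \eqref{eq:top}. If $d>0$, some $i$ has $x_i=c_i-d$ or $x_i=c_i+1+d$. In the first case, $c_i\ge1$ and $x_i<q$. So \eqref{eq:up} is present, and by \eqref{eq:clip} its value at $y$ is at most $b_c-d$. In the second case, $c_i\le q-2$ and $x_i>0$, and the same holds for \eqref{eq:down}. Hence $g_c(y)\le\psi(x)+1$ for every $c$, which completes (c).
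\end{proof}

It remains to treat several outputs while keeping the values in $U$.

\begin{lemma}\label{lem:vector}
Let $\Psi$ be a $\Kc$-Lipschitz controller, and let $q=\lceil\gamma R\rceil$. There is a $\Kc$-Lipschitz TLL NN $\Upsilon:\RR^n\to U$, with size and selector sets as in Lemma~\ref{lem:scalar}, such that $\|\Upsilon-\Psi\|\le\Kc\eta$ on $Q$.
\end{lemma}

\begin{proof}
Put $\epsilon=\Kc\eta$, so that $\Kc D/q\le\epsilon/\gamma$. If $U$ is a box, apply Lemma~\ref{lem:scalar} to each component of $\Psi$. Part (b) keeps the values in $U$, and parts (a) and (c) give the other claims.

Otherwise, let $\lambda=\epsilon/(r+\bar r)$. If $\lambda\ge1$, the constant controller $u_0$ has the required properties. If $\lambda<1$, let $\Upsilon$ be obtained by applying Lemma~\ref{lem:scalar} to each component of the $\Kc$-Lipschitz map $\Psi'=(1-\lambda)\Psi+\lambda u_0$. Since $\epsilon/\gamma=\lambda r$ and $U$ is convex, every $y\in\RR^n$ satisfies
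\[
\Upsilon(y)\in B(\Psi'(\Pi y);\lambda r)=(1-\lambda)\Psi(\Pi y)+\lambda B(u_0;r)\subseteq U .
\]
On $Q$ we have $\|\Upsilon-\Psi\|\le\|\Upsilon-\Psi'\|+\|\Psi'-\Psi\|\le\lambda r+\lambda\bar r=\epsilon$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}: Specifications that Force Large Architectures}\label{sec:lower}

The argument has three parts.
\begin{itemize}
\item[\emph{i)}] We build a system with a grid of test points. From each of them the state can move only along a line, in the direction given by the sign of the control at that point.
\item[\emph{ii)}] For any assignment of directions, we find a $\Kc$-Lipschitz controller that moves every test point more than $\delta$ in its assigned direction.
\item[\emph{iii)}] We choose the directions so that the resulting signs require many affine functions and many selector sets.
\end{itemize}
Part \emph{ii)} relies on the following converse to the Gr\"onwall bound, which is proved in Appendix~\ref{app:growth}.

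\begin{proposition}\label{prop:growth}
Let $a>0$ and $v(z)=\max\{a,z-a\}$. The solution of $\dot z=K_xz+\kappa v(z)$ with $z(0)=0$ satisfies $z(t)\ge e^{-2}\kappa a\,\phi(t)$ for all $t\ge0$.
\end{proposition}

Adding a constant to a TLL NN does not change its size. We may therefore translate $U$ and assume that $B(0;r)\subseteq U$ for some $r>0$. Put
\[
a=8\eta,\qquad w=\max\{a,\delta\}.
\]
Since $\phi(\tau)\ge\tau$, we have $a\le8\delta/(\kappa\tau)$. Hence there is a $c_0>0$, independent of $\delta$ and $\tau$, such that $\max\{\delta,\delta/\tau\}\le c_0$ implies
\begin{equation}\label{eq:small}
8w\le D,\qquad \Kc w\le r,\qquad \Lambda w\le\mathcal K,\qquad \delta/\tau<\min\{K_xD/8,\ \mathcal K\}.
\end{equation}
We assume \eqref{eq:small} for the rest of this section. Its first inequality gives $R\ge64$.

\medskip\noindent\emph{Test points.} Let $J_1=\lfloor D/(8w)\rfloor\ge1$ and $J=\lfloor D/(4a)\rfloor+1\ge3$, and let
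\[
G=\{0,\dots,J_1-1\}\times\{0,\dots,J-1\}^{n-1}.
\]
For $k\in G$, define $p^k\in\RR^n$ by
\[
p^k_1=-D/4+(4k_1+2)w,\qquad p^k_i=-D/4+2ak_i\quad(i\ge2).
\]
Then $|p_1^k|\le D/4-2w$, and $|p_i^k|\le D/4$ for $i\ge2$.

\medskip\noindent\emph{The system.} The $J_1$ intervals $[p_1^k-2w,\,p_1^k+2w]$ lie in $[-D/4,D/4]$ and have disjoint interiors. Let $\theta:\RR\to\RR$ vanish outside them, and put
\[
\theta(p_1^k+z)=\sgn(z)\min\{|z|,\,2w-|z|\}\qquad\text{for }|z|\le2w .
\]
Let $\beta(t)=-\sgn(t)\max\{|t|-D/4,\,0\}$. Both $\beta$ and $\theta+\beta$ are CPWA with slopes in $\{0,\pm1\}$. Let $\sat$ denote clipping to $[-\mathcal K,\mathcal K]$. Define $\Sigma$ by $X=[-D/2,D/2]^n$ and
\begin{equation}\label{eq:system}
\begin{aligned}
\dot x_1&=\sat\big(K_x\theta(x_1)+K_x\beta(x_1)+K_uu_1\big),\\
\dot x_i&=\sat\big(K_x\beta(x_i)\big)\qquad(i\ge2).
\end{aligned}
\end{equation}
This system is consistent with the data.

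\begin{lemma}\label{lem:signs}
For every $\sigma\in\{-1,+1\}^G$ there is an instance $(\Sigma,S_\sigma)$ such that every controller $\Upsilon$ meeting $S_\sigma$ satisfies $\sigma_k\Upsilon_1(p^k)>0$ for all $k\in G$.
\end{lemma}

\begin{proof}
\emph{The controller.} Define $\psi=0$ on $Z=\{x:|x_1|\ge D/4\}$. On the segments issuing from the test points, define
\[
\psi(p^k+\sigma_kze_1)=\sigma_kv(z)\qquad(k\in G,\ 0\le z\le w).
\]
All these values lie in $[-w,w]$. We check that $\psi$ is $1$-Lipschitz on its domain. Each segment is at distance at least $w$ from $Z$, so it suffices to compare two points of segments, with parameters $(k,z)$ and $(k',z')$.
\begin{itemize}
\item If $k_1\ne k_1'$, the points are at least $2w$ apart, and the values differ by at most $2w$.
\item If $k_1=k_1'$ and $\sigma_k=\sigma_{k'}$, the points are at least $|z-z'|$ apart, and $|v(z)-v(z')|\le|z-z'|$.
\item If $k_1=k'_1$ and $\sigma_k\ne\sigma_{k'}$, then $k_i\ne k_i'$ for some $i\ge2$, so the points are at least $\max\{2a,z+z'\}$ apart. The values differ by
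\[
v(z)+v(z')=\max\{2a,\ z,\ z',\ z+z'-2a\}\le\max\{2a,\ z+z'\}.
\]
\end{itemize}
A real-valued $1$-Lipschitz function on a subset of a metric space has a $1$-Lipschitz extension to the whole space \cite{McShane}. Extend $\psi$ to $\RR^n$ in this way, and clip it to $[-w,w]$. Then $\Psi=(\Kc\psi,0,\dots,0)$ is $\Kc$-Lipschitz, and it takes values in $U$ by \eqref{eq:small}.

\emph{Invariance.} In closed loop with $\Psi$, every coordinate, including the first, obeys $\dot x_i=\sat(K_x\beta(x_i))$ while $|x_i|\ge D/4$. So $|x_i|$ does not increase in that range. While $|x_i|\ge3D/8$, it decreases at a rate of at least $\min\{K_xD/8,\mathcal K\}>\delta/\tau$. Now $X\setminus\edge_\delta(X)=\{x:\|x\|<D/2-\delta\}$, and $D/2-\delta\ge3D/8$. It follows that $\Psi$ is $\delta,\tau$ positively invariant. Put $S_\sigma=\mathfrak S^\delta_\tau(\Sigma_\Psi)$. Then \eqref{eq:hyp} holds, so $(\Sigma,S_\sigma)$ is an instance.

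\emph{The signs.} Fix $k\in G$. We have $\beta(p_i^k)=0$ for $i\ge2$. Under any controller, the trajectory from $p^k$ therefore stays on the line $p^k+\RR e_1$, where it solves a scalar autonomous Lipschitz equation. Such a solution is constant if its initial velocity is zero. Otherwise it is strictly monotone, in the direction of its initial velocity.

Write $\zeta_{p^k\Psi}(t)=p^k+\sigma_kz(t)e_1$. While $0\le z\le w$, we have
\begin{equation}\label{eq:z}
\dot z=K_xz+\kappa v(z),
\end{equation}
because the right-hand side is at most $\Lambda w\le\mathcal K$ and the clipping is inactive. In particular $\dot z(0)>0$, so $z$ is increasing. If $z(\tau)\le\delta$, then \eqref{eq:z} holds on all of $[0,\tau]$, and Proposition~\ref{prop:growth} gives $z(\tau)\ge8e^{-2}\delta>\delta$, a contradiction. Hence $z(\tau)>\delta$.

If $\Upsilon$ meets $S_\sigma$, then $\zeta_{p^k\Upsilon}(\tau)$ is within $\delta$ of $\zeta_{p^k\Psi}(\tau)$. The displacement under $\Upsilon$ is thus non-zero and has sign $\sigma_k$. The same must hold for the initial velocity, which by \eqref{eq:system} is $\sat(K_u\Upsilon_1(p^k))$.
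\end{proof}

\begin{lemma}\label{lem:count}
Let $E$ be the set of $k\in G$ whose coordinates are all even. Let $g$ be a scalar TLL NN of size $(N,M)$ with $g(p^k)>0$ for $k\in E$ and $g(p^k)<0$ for $k\in G\setminus E$. Then \eqref{eq:lower} holds, and $N\ge M_0-1$ if $n=1$.
\end{lemma}

\begin{proof}
Write $g$ as in \eqref{eq:tll}. For $k\in E$, let $A(k)=\{i:\ell_i(p^k)>0\}$. Since $g(p^k)>0$, we can choose $j(k)$ with $s_{j(k)}\subseteq A(k)$. We claim that
\begin{equation}\label{eq:claim}
s_{j(k)}\not\subseteq A(k')\qquad\text{for all distinct }k,k'\in E .
\end{equation}
Let $h$ be the greatest common divisor of the entries of $k'-k$, and put $k''=k+(k'-k)/h$. This is an integer point on the segment from $k$ to $k'$, so it lies in $G$. Some entry of $(k'-k)/h$ is odd, so $k''\notin E$. The map $k\mapsto p^k$ is affine, so $p^{k''}$ lies on the segment from $p^k$ to $p^{k'}$. If \eqref{eq:claim} failed, every $\ell_i$ with $i\in s_{j(k)}$ would be positive on that segment. This would give $g(p^{k''})>0$, a contradiction.

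By \eqref{eq:claim}, both $k\mapsto j(k)$ and $k\mapsto A(k)$ are injective on $E$.

\emph{The bound on $M$.} Put $P_1=\lceil J_1/2\rceil$ and $P=\lceil J/2\rceil$. Then $P\ge2$ and $P\ge D/(8a)=R/64$. Since $\delta=\kappa\phi(\tau)\eta$, we also have
\[
3P_1\ge J_1+1\ge\frac D{8w}=\frac R{64}\min\Big\{1,\frac8{\kappa\phi(\tau)}\Big\}.
\]
Therefore $M\ge|E|=P_1P^{n-1}\ge M_0$.

\emph{The bound on $N$.} Subtract a small positive constant from every $\ell_i$, so that the sets $A(k)$ are unchanged and no $\ell_i$ vanishes at a test point. The points $p^k$, $k\in E$, then lie in distinct open regions of the arrangement formed by the zero sets of the $\ell_i$. An arrangement of at most $N$ hyperplanes in $\RR^d$ has at most $\sum_{j=0}^d\binom Nj$ regions \cite[Sec.~6.1]{Mat}. For $n=1$, this gives $N+1\ge|E|\ge M_0$.

For $n\ge2$, put $d=n-1$. The $P^d$ points $p^k$ with $k\in E$ and $k_1=0$ lie in an affine subspace of dimension $d$. Restricting the arrangement to that subspace gives
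\[
P^d\le\sum_{j=0}^d\binom Nj .
\]
The sum is at most $2^N$, and $P\ge2$, so $N\ge d$. The sum is then at most $(eN/d)^d$. Hence $N\ge dP/e\ge(n-1)R/(64e)$, and $64e<174$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:signs} also shows that the first output of an assured architecture of any shape shatters $|G|\ge M_0$ points. A ReLU architecture with $W\ge2$ parameters and $H$ layers has VC dimension $O(WH\log W)$ \cite{BHLM}, so $WH\log W=\Omega(M_0)$. If each minimum in Theorem~\ref{thm:upper} is given only its $2n+1$ inputs, the network has $O(mnq^n)$ parameters and $O(n\log(q+1))$ layers. For fixed $n$ and $U$ and bounded $\tau$, this is within a factor $O(\log^2R)$ of the fewest parameters possible at depth $O(\log R)$. Much deeper networks approximate Lipschitz functions with fewer parameters \cite{Yar18}, although they too are subject to our lower bound on the number of local linear functions.
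\end{remark}

\section{Numerical Results}

The table evaluates the bounds for a single control input, under the hypotheses of Proposition~\ref{prop:compare}. By that proposition we may use $q=\lceil D/(5\eta_0)\rceil$ in \eqref{eq:new}. The first row has the dimension and grid ratio of the finest pendulum design in \cite{FSS}. To isolate the effect of sharing, we also list $2nq^n$, the number of affine functions used by unshared cones on our grid. The entries are values of the formulas; no training is involved.

\begin{center}
\begin{tabular}{|c|c|r|r|r|r|}
\hline
$n$ & $D/\eta_0$ & $N$ from \eqref{eq:old} & $2nq^n$ & $N$ from \eqref{eq:new} & $M$ from \eqref{eq:new}\\ \hline
2 & 12 & 2{,}880 & 36 & 19 & 9\\
3 & 12 & 425{,}088 & 162 & 27 & 27\\
4 & 12 & 81{,}782{,}784 & 648 & 35 & 81\\ \hline
2 & 100 & $2\times10^5$ & 1{,}600 & 172 & 400\\
3 & 100 & $2.46\times10^8$ & 48{,}000 & 248 & 8{,}000\\
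4 & 100 & $3.944\times10^{11}$ & 1{,}280{,}000 & 324 & 160{,}000\\ \hline
\end{tabular}
\end{center}

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:compare}}\label{app:compare}
\begin{proof}
Take an instance, its controller $\Psi$, and a boundary point $x$ of $X$. The trajectory $\zeta_{x\Psi}$ stays in $X$, so its speed is at most $\mathcal K$. At time $\tau$ it is more than $\delta$ away from $x$. Hence $\delta<\mathcal K\tau\le\mathcal K\tau_0$.

Substituting $\mu=6\Kc\mathcal K\tau_0$ into $K_u\mu\tau_0e^{K_x\tau_0}<\delta$ now gives $\kappa\tau_0e^{K_x\tau_0}<1/6$. In particular, $e^{\kappa\tau_0}<e^{1/6}<6/5$, and so
\[
\phi(\tau)\le\tau_0e^{\Lambda\tau_0}<\tfrac65\,\tau_0e^{K_x\tau_0}.
\]
Therefore $\kappa\phi(\tau)<1/5$, and
\[
\eta=\frac{\delta}{\kappa\phi(\tau)}>\frac{5K_u\mu}{6\kappa}=\frac{5\mu}{6\Kc}\ge5\eta_0 .
\]
Finally, $q-1<\gamma R<\gamma D/(5\eta_0)$ and $4n+1\le5n$, which gives the last claim.
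\end{proof}

\subsection{Proof of Proposition \ref{prop:growth}}\label{app:growth}
\begin{proof}
Replacing $z$ by $z/a$, we may assume $a=1$. Then $\dot z\ge\kappa$, so $z(t)\ge\kappa t$, and $z(t_1)=2$ for a unique $t_1$.

On $[0,t_1]$ the equation is $\dot z=K_xz+\kappa$, so $\dot z(t)=\kappa e^{K_xt}$. For $t\le t_1$, this gives
\[
\kappa\phi(t)=\int_0^te^{\kappa s}\dot z(s)\,ds\le\int_0^te^{z(s)}\dot z(s)\,ds=e^{z(t)}-1\le e^2z(t).
\]
In particular, $\kappa\phi(t_1)\le e^2-1$.

For $t\ge t_1$ we have $\dot z=\Lambda z-\kappa\ge\Lambda(z-1)$, so $z(t)-1\ge e^{\Lambda(t-t_1)}$. Since $\kappa\le\Lambda$,
\[
\kappa\phi(t)=e^{\Lambda(t-t_1)}\kappa\phi(t_1)+\kappa\phi(t-t_1)\le\Big(e^2-1+\frac\kappa\Lambda\Big)e^{\Lambda(t-t_1)}\le e^2z(t).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\begin{proof}
Take an instance and its controller $\Psi$, and choose a cube $Q\supseteq X$ of side $D$. Lemma~\ref{lem:vector} gives a $\Kc$-Lipschitz TLL controller of size $((4n+1)(q-1)+1,\ q^n)$ that is within $\Kc\eta$ of $\Psi$ on $X$. Its selector sets have at most $2n+1$ elements. By Lemma~\ref{lem:spec}, it meets the specification. Any larger TLL architecture realizes the same function by repeating affine functions and selector sets.
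\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{proof}
Choose $c_0$ as in Section~\ref{sec:lower}, so that \eqref{eq:small} holds. Let $\sigma_k=+1$ for $k\in E$ and $\sigma_k=-1$ for $k\in G\setminus E$, and take the instance $(\Sigma,S_\sigma)$ of Lemma~\ref{lem:signs}. If a TLL NN of size $(N,M)$ meets $S_\sigma$, then its first output satisfies the hypotheses of Lemma~\ref{lem:count}. That lemma gives the stated bounds.
\end{proof}

\end{document}
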